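# Tight Bounds for Dinitz's Algorithm in the Search for Pseudoarboricity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pseudoarboricity of a simple graph can be found by a binary search that tests integral guesses with Dinitz's maximum flow algorithm. The usual analysis multiplies the number of tests by the worst-case number of phases of one test. We ask to what extent one graph can be hard for many guesses at once. We show that any $k$ distinct integral guesses take $\mathcal{O}(\sqrt{k|E|})$ phases in total, even if each test starts from an arbitrary orientation. On graphs of degeneracy $D$, the binary search takes $\mathcal{O}(\min(\sqrt{|E|\log D},\,(|E|/D)^{2/3}\log^{1/3}D))$ phases. This is tight for even $D\ge 64$ and graphs with at most $m$ edges, whenever $m\ge 64D^2$. After a linear-time preprocessing, trying the guesses one by one from above takes only $\mathcal{O}(\sqrt{|E|})$ phases, and a binary search with truncated tests avoids both logarithmic factors. These results concern Dinitz's algorithm; almost-linear flow algorithms remain asymptotically faster.

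## 1 Introduction

### 1.1 Preliminaries and Problem Definition

Throughout, $G=(V,E)$ is a simple graph with $E\neq\emptyset$ and no isolated vertices. We write $e(S)$ for the number of edges inside $S\subseteq V$, and $d^*$ for the maximum of $e(S)/|S|$. The *pseudoarboricity* $P=\lceil d^*\rceil$ is both the least number of pseudoforests that partition $E$ and the least possible maximum indegree of an orientation [1, 2]. The *degeneracy* $D$ is the largest minimum degree of a subgraph. It is computed greedily in linear time, and it satisfies $d^*\le D\le 2d^*$ and $D\le\sqrt{2|E|}$. By $\log x$ we mean $\max(1,\log_2x)$.

To treat two standard flow networks together, we let an *orientation* $x$ divide each edge $uv$ into shares $x_{uv,u},x_{uv,v}\in\{0,\frac12,1\}$ with sum one. We say that $u$ *holds* $x_{uv,u}$. The *load* $\ell(v)$ is the total held by $v$. For a positive integer $g$, the *guess*, a vertex is *overloaded* if $\ell(v)>g$ and *underloaded* if $\ell(v)<g$. The network $N(x,g)$ has

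- an arc $(u,v)$ of capacity $x_{uv,u}$ for each ordered pair of adjacent vertices,
- an arc of capacity $\ell(v)-g$ from the source to each overloaded $v$,
- an arc of capacity $g-\ell(v)$ from each underloaded $v$ to the sink.

For integral $x$ this is the *re-orientation network* [3]. For $x\equiv\frac12$ it is *Goldberg's network* [4], with the paths of two arcs saturated and all capacities halved. Sending flow along $(u,v)$ moves a share from $u$ to $v$. So the residual network has the same form, apart from arcs into the source and out of the sink.

A *test* runs Dinitz's algorithm [5] on $N(x,g)$. It *succeeds* if no overloaded vertex remains, which happens exactly when $g\ge P$. The *length* of an augmenting path is the number of its arcs within $V$. In a *phase*, shortest augmenting paths are augmented by their bottleneck capacities until the flow is blocking. A phase sends at least $\frac12$ unit and takes $\mathcal{O}(|E|)$ time, and the length increases from each phase to the next.

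The *binary search* starts with the interval from $\lceil D/2\rceil$ to $D$ and always tests the midpoint, rounded down. *Preprocessing* repeatedly deletes vertices of degree less than $D/2$. It takes linear time, preserves $P$, and leaves at most $4|E|/D$ vertices [6, Section 6].

All tests of a search are run on the same graph. Our question is how many phases they can take together.

### 1.2 Related Work

**Searching for the Pseudoarboricity.** Even and Tarjan [7] bound the number of phases on simple unit capacity networks by $\mathcal{O}(\Lambda)$, where $\Lambda=\min(\sqrt{|E|},|V|^{2/3})$, and give networks that attain their bound. Asahiro et al. [8] obtain the runtime $\mathcal{O}(|E|^{3/2}\log d^*)$ by a binary search. Blumenstock [6] extends the Even–Tarjan analysis to the networks above, which gives $\mathcal{O}(\Lambda\log D)$ phases for the search. He observes that the matroid algorithm of Gabow and Westermann [9], with runtime $\mathcal{O}(|E|\min(\sqrt{|E|\log D},(|V|\log D)^{2/3}))$, costs less than $\log D$ worst-case tests. He then shortens the search with Kowalik's approximation scheme [3] and obtains $\mathcal{O}(|E|^{3/2}\sqrt{\log\log d^*})$ time, with better bounds for certain ranges of $d^*$. Dinitz's algorithm was the fastest method in his experiments.

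Gallo et al. [10] share work between guesses by carrying over the state of a push-relabel algorithm. Our upper bounds do not need any state to be carried over. Georgakopoulos and Politopoulos [11] shrink the graph after failed tests. By *vertex removal* we mean deleting the sink side of a minimum cut after each failed test.

**Short Augmenting Paths.** For $g>d^*$, Kowalik [3] bounds the path length by $\log_{g/d^*}|V|$, strengthening a lemma of Brodal and Fagerberg [12]. Our upper bounds combine their ball-growing argument with the layer counting of Even and Tarjan. The new ingredient is to measure the balls against the entire density decomposition of the graph [13].

**Other Flow Algorithms.** Maximum flows can now be computed in $|E|^{1+o(1)}$ time [14], also deterministically [15], and a recent preprint gives near-linear time [16]. The runtimes below do not compete with these. We determine the worst-case behavior of the blocking flow method itself. We know of no earlier bound on its total number of phases that improves on multiplying by the number of tests, and of no lower bound for a whole search.

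### 1.3 Contributions

- We bound the phases of a test in terms of the density decomposition near its guess. Summing over the guesses gives Theorem 1.1.
- We construct graphs on which a prescribed set of guesses attains this bound, for a wide range of parameters (Theorem 1.2).
- We determine the worst case of the binary search and give two searches that do better (Theorem 1.3 and Table 1).

**Theorem 1.1.** *Let $K\subseteq\{1,\dots,|V|\}$ be a set of $k$ guesses, each tested on $G$ from an arbitrary orientation of its own. The total number of phases is*
$$\mathcal{O}\Big(\min\big(\sqrt{k|E|},\ k^{1/3}|V|^{2/3}+\sqrt{k|V|}\log|V|\big)\Big).$$

For example, if $P\in\Omega(|V|)$, the guesses $1,\dots,P$ take $\mathcal{O}(\log|V|)$ phases on average. The previous bound was $\mathcal{O}(|V|^{2/3})$ for each.

**Theorem 1.2.** *Let $p\ge32$ and $n\ge64p$ be integers, and let $K$ be a set of $k\ge1$ integers in $[p/2,p-1]$. There is a graph with pseudoarboricity $p$, at most $n$ vertices and at most $m=pn$ edges on which the tests for $K$ take*
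$$\Omega\big(\min(\sqrt{km},\ k^{1/3}n^{2/3})\big)$$
*phases in total. This holds on Goldberg's network and on the re-orientation network of a suitable orientation, however the blocking flows are chosen.*

The two theorems match for these parameters whenever $k\le n/\log^6n$.

**Theorem 1.3.**

1. *From arbitrary starting orientations, the binary search takes $\mathcal{O}(\min(\sqrt{|E|\log D},(|E|/D)^{2/3}\log^{1/3}D))$ phases.*
2. *For every even $D\ge64$ and every $m\ge64D^2$, there is a graph with degeneracy $D$ and at most $m$ edges on which it takes $\Omega(\min(\sqrt{m\log D},(m/D)^{2/3}\log^{1/3}D))$ phases, on both networks of Theorem 1.2. This remains true with preprocessing and vertex removal. On the re-orientation network, it also remains true if each test starts from the orientation left by the previous one.*
3. *After preprocessing, testing $D-1,D-2,\dots$ until the first failure takes $\mathcal{O}(\sqrt{|E|})$ phases.*
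4. *After preprocessing, a binary search with truncated tests finds $P$ in $\mathcal{O}(\min(\Lambda,(|E|/D)^{2/3}))$ phases.*

Thus the plain binary search already meets the Gabow–Westermann bound. Yet for $D^4\log D\le|E|$, its worst case exceeds that of linear search by a factor of $\Omega(\sqrt{\log D})$.

**Table 1:** Total number of phases. The last two rows assume preprocessing.

| Search | Tests times $\Lambda$ | New upper bound |
|---|---|---|
| Binary | $\Lambda\log D$ | $\min(\sqrt{\lvert E\rvert\log D},\ (\lvert E\rvert/D)^{2/3}\log^{1/3}D)$ |
| Descending | $\Lambda D$ | $\sqrt{\lvert E\rvert}$ |
| Truncated binary | $\Lambda\log D$ | $\min(\Lambda,\ (\lvert E\rvert/D)^{2/3})$ |

## 2 Bounds for Augmenting Paths

### 2.1 Rings

For an integer $j\ge0$, let
$$\mu(j)=\max_{S\subseteq V}\big(e(S)-j|S|\big),$$
where $S$ may be empty. This function is convex and nonincreasing, with slopes in $[-|V|,0]$. We have $\mu(0)=|E|$, and $\mu(j)=0$ exactly for $j\ge P$.

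Put $a_j=\mu(j-1)-\mu(j)$ for $j\ge1$, and $a_j=|V|$ for $j\le0$. The sequence $(a_j)$ is nonincreasing. The *ring sizes* $r_j=a_j-a_{j+1}$ are therefore nonnegative. They vanish unless $0\le j\le P$, and telescoping gives
$$\sum_jr_j=|V|,\qquad\sum_jj\,r_j=|E|.\tag{2.1}$$
These are the sizes of the rings of the density decomposition [13], but we only need the definition just given.

### 2.2 Balls in the Residual Network

Fix $x$ and $g$, and let $X=\sum_v\max(0,\ell(v)-g)$. Let $c(S)$ be the capacity of the arcs from $S$ to $V\setminus S$. Since $\sum_{v\in S}\ell(v)=e(S)+c(S)$, the cut whose source side contains exactly the vertices $S$ has capacity
$$X+\sum_{v\in S}(g-\ell(v))+c(S)=X+g|S|-e(S).\tag{2.2}$$
Hence the maximum flow value is $F=X-\mu(g)$.

Assume $F>0$, and let $L\ge1$ be the length of a shortest augmenting path. Let $S_i$ be the set of vertices that can be reached from an overloaded vertex by at most $i$ arcs of positive capacity. Write $s_i=|S_i|$, $w_i=s_i-s_{i-1}$ and $c_i=c(S_i)$. Note that $0<s_0<s_1<\dots<s_L$.

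**Lemma 2.1.** *For $0\le i<L$ and every integer $j\ge0$,*
$$c_i\ge F+\mu(g)-\mu(j)+(g-j)s_i.\tag{2.3}$$
*For $1\le i<L$, we also have $c_i\le g\,w_i$ and $c_i\le w_iw_{i+1}$.*

*Proof.* The set $S_i$ contains all overloaded vertices and no underloaded one, so its cut has capacity $c_i$. By (2.2), $c_i=F+\mu(g)+gs_i-e(S_i)$. Now use $e(S_i)\le\mu(j)+js_i$.

For $i\ge1$, every arc of positive capacity that leaves $S_i$ goes from $S_i\setminus S_{i-1}$ to $S_{i+1}\setminus S_i$. The vertices of the first set have load $g$, which gives $c_i\le gw_i$. As $G$ is simple and these arcs have capacity at most one, $c_i\le w_iw_{i+1}$. □

The next lemma is proved in Appendix A.

**Lemma 2.2.** *Let $t>0$ and $0<y_1<\dots<y_q\le M$. If $(y_i-y_{i-1})(y_{i+1}-y_i)\ge t\,y_i$ for $1<i<q$, then $q\le2+2\sqrt{M/t}$.*

**Proposition 2.1.** *If $g>P$, then $L\le2+2\sqrt{|V|/(g-P)}$. In particular, a test for $g$ has at most this many phases.*

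*Proof.* Taking $j=P$ in (2.3) gives $c_i\ge(g-P)s_i$. Apply Lemma 2.2 to $s_0,\dots,s_{L-1}$, using $c_i\le w_iw_{i+1}$. □

For a general guess, we group the rings by their distance from $g$. For $t\in\{1,2,4,\dots\}$, put
$$M_t(g)=\sum_{t\le|j-g|<2t}r_j,\qquad B(g)=\sum_{t:\,M_t(g)>0}\Big(1+\sqrt{M_t(g)/t}\Big).$$

**Proposition 2.2.** *We have $L\le2+\min\big(g\,r_g/F,\ r_g/\sqrt F\big)+4B(g)$.*

*Proof.* We count the indices $i\in\{0,\dots,L-1\}$ according to the position of $s_i$. The range $[0,|V|]$ is covered by $[a_{g+1},a_g]$ together with the intervals
$$I_t=[a_{g+2t},\,a_{g+t}),\qquad J_t=(a_{g-t+1},\,a_{g-2t+1}]$$
for $t=1,2,4,\dots$. The lengths of $I_t$ and $J_t$ sum to $M_t(g)$. The indices that belong to any one interval are consecutive.

Suppose $s_i\in I_t$. We have $\mu(g)-\mu(g+t)=a_{g+1}+\dots+a_{g+t}\ge ta_{g+t}$. So (2.3) with $j=g+t$ gives $c_i\ge t(a_{g+t}-s_i)$. Apply Lemma 2.2 to the numbers $a_{g+t}-s_i$ in reverse order. It shows that $I_t$ accounts for at most $2+2\sqrt{M_t(g)/t}$ indices.

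Suppose $s_i\in J_t$. Then $a_{g-t+1}<|V|$, so $g-t\ge0$. We have $\mu(g-t)-\mu(g)\le ta_{g-t+1}$. So (2.3) with $j=g-t$ gives $c_i\ge t(s_i-a_{g-t+1})$, and Lemma 2.2 yields the same count. Altogether, the intervals $I_t$ and $J_t$ account for at most $4B(g)$ indices.

Finally, let $i_0,\dots,i_1$ be the indices with $s_i\in[a_{g+1},a_g]$, if there are any. Then $w_{i_0+1}+\dots+w_{i_1}\le r_g$, and (2.3) with $j=g$ gives $c_i\ge F$. From $w_i\ge F/g$ we get $i_1-i_0\le gr_g/F$. From $w_i+w_{i+1}\ge2\sqrt{w_iw_{i+1}}\ge2\sqrt F$ for $i_0<i<i_1$ we get $i_1-i_0-1\le r_g/\sqrt F$. □

## 3 Upper Bounds for the Number of Phases

### 3.1 A Single Test

The Even–Tarjan bound now reappears with the graph replaced by the single ring at the guess.

**Proposition 3.1.** *From any orientation, a test for $g$ has at most $3T(g)+4B(g)+2$ phases, where*
$$T(g)=\min\big(\sqrt{g\,r_g},\ r_g^{2/3}\big).$$

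*Proof.* If a phase begins with remaining flow value $F>T(g)$, Proposition 2.2 gives $L\le2+T(g)+4B(g)$. Different phases have different lengths, so this also bounds the number of such phases. At most $2T(g)$ phases begin with $F\le T(g)$, since each sends at least $\frac12$ unit. □

**Lemma 3.1.** *We have $B(g)\in\mathcal{O}(\sqrt{|E|/g}+\log P)$ for $g\le2P$, and $B(g)\in\mathcal{O}(\sqrt{|E|/g}+1)$ for $g>2P$.*

*Proof.* Only the rings $0,\dots,P$ can be nonempty. So $B(g)$ has $\mathcal{O}(\log P)$ terms if $g\le2P$, and at most two otherwise.

For $t\le g/4$, the rings counted in $M_t(g)$ have index above $g/2$, and (2.1) gives $M_t(g)\le2|E|/g$. For $t>g/4$, we use $M_t(g)\le|V|\le2|E|$. In both ranges, the terms $\sqrt{M_t(g)/t}$ are dominated by a geometric series with sum $\mathcal{O}(\sqrt{|E|/g})$. □

### 3.2 Many Tests

*Proof (Theorem 1.1).* We sum Proposition 3.1 over $g\in K$. By Hölder's inequality and (2.1),
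$$\sum_{g\in K}\sqrt{g\,r_g}\le\sqrt{k|E|},\qquad\sum_{g\in K}r_g^{2/3}\le k^{1/3}\Big(\sum_{g\in K}r_g\Big)^{2/3}\le k^{1/3}|V|^{2/3}.\tag{3.1}$$
It remains to bound the sum of the $B(g)$ in two ways.

The guesses are distinct, so $\sum_{g\in K}g^{-1/2}\le2\sqrt k$. Lemma 3.1 gives
$$\sum_{g\in K}B(g)\in\mathcal{O}\big(\sqrt{k|E|}+\min(k,2P)\log P+k\big).$$
We have $\min(k,2P)\le\sqrt{2kP}$, $P\le\sqrt{2|E|}$ and $k\le2|E|$. Hence the sum is in $\mathcal{O}(\sqrt{k|E|})$.

For the second bound, fix $t$. Each ring is counted in $M_t(g)$ for at most $2t$ guesses, so $\sum_{g\in K}M_t(g)/t\le2|V|$. By the Cauchy–Schwarz inequality, the terms with this $t$ contribute at most $k+\sqrt{2k|V|}$. Only $\mathcal{O}(\log|V|)$ values of $t$ occur, and $k\le|V|$. Hence the sum is in $\mathcal{O}(\sqrt{k|V|}\log|V|)$. □

### 3.3 Three Searches

*Proof (Theorem 1.3, claims 1, 3 and 4).* For claim 1, the search tests a set $K$ of $k\in\mathcal{O}(\log D)$ distinct guesses in $[D/2,D]$. Theorem 1.1 gives the first term of the minimum.

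For the second term, (2.1) gives $\sum_{g\in K}r_g\le2|E|/D$. By (3.1), the $T(g)$ sum to at most $k^{1/3}(2|E|/D)^{2/3}$. By Lemma 3.1, the $B(g)$ sum to $\mathcal{O}(\sqrt{|E|/D}\log D+\log^2D)$. This is in $\mathcal{O}((|E|/D)^{2/3})$ because $|E|/D\ge D/2$.

For claims 3 and 4, let $n'$ be the number of vertices after preprocessing. Then $D<n'\le\min(|V|,4|E|/D)$.

In the descending search, Proposition 2.1 bounds the phases of all tests above $P$ by
$$\sum_{t=1}^{D}\big(2+2\sqrt{n'/t}\big)\le2D+4\sqrt{n'D}\in\mathcal{O}(\sqrt{|E|}).$$
Only the guesses $P$ and $P-1$ remain, and they take $\mathcal{O}(\sqrt{|E|})$ phases by Theorem 1.1. (The guess $0$ fails without a test.)

For claim 4, run the binary search, but abort a test once the path length exceeds $2+2\sqrt{n'}$, and treat it as failed. By Proposition 2.1, a failed or aborted test has $g\le P$. A successful test has $g\ge P$. The search therefore ends at a value $g^*\in\{P,P+1\}$, and one complete test for $g^*-1$ determines $P$.

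The truncated tests take $\mathcal{O}(\sqrt{n'}\log D)$ phases. Since $n'\le4|E|/D$ and $D<n'$, this is in $\mathcal{O}(\min(\sqrt{|E|},n'^{2/3}))$. The complete test obeys the same bound by Theorem 1.1. □

Stopping tests early is an idea from [3, 9], and lowering the bound in unit steps goes back to Venkateswaran [17]. The search of claim 4 runs in $\mathcal{O}(|E|\Lambda)$ time for every $d^*$. It thus matches or improves each of the seven bounds in [6, Table 1].

## 4 Graphs with Many Hard Guesses

### 4.1 The Construction

Let $p\ge32$, and let $K$ be a set of integers in $[p/2,p-1]$. We use three further integers $z\ge0$, $w$ and $\beta\ge1$ with
$$2z^2+3z\le p,\qquad4\le w\le p/8,$$
and we put $u=\lfloor w^2/8\rfloor$. The graph consists of a core and one gadget $H_g$ for each $g\in K$. The parameter $z$ only serves to control the degeneracy.

**The core.** Its vertices are the integers modulo $4p$. Two vertices are adjacent if their cyclic distance is at most $p$, unless both lie in $Z=\{0,\dots,2z\}$. The vertices $2p,\dots,3p-1$ are called *hubs*. No hub is adjacent to $Z$.

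**The gadgets.** The gadget $H_g$ consists of $\beta$ disjoint *tubes*. Tube $j$ has layers numbered $-ju,\dots,ju$. Layer $l$ consists of two disjoint sets $A_l$ and $A'_l$ of $w$ vertices each, and consecutive layers are joined completely. An arc from layer $l$ to layer $l+1$ is called *forward*.

For each $i$ with $(j-1)u<i\le ju$, mark vertices $\sigma_i\in A_{-i}$ and $\tau_i\in A_i$ in tube $j$. This gives $\beta u$ marked pairs. Put $b(\sigma_i)=1$, $b(\tau_i)=-1$, and $b(v)=0$ for unmarked $v$.

Let $\theta(v)\in\{w,2w\}$ be half the number of tube edges at $v$. Join $v$ to any
$$h(v)=g+b(v)-\theta(v)$$
hubs. This is possible because $7\le h(v)\le p$.

**An integral orientation $x^0$.** Each gadget vertex holds all of its edges to hubs. Edges between $A_l$ and $A_{l+1}$, or between $A'_l$ and $A'_{l+1}$, are held by their end in layer $l$. All other tube edges are held by their end in the higher layer. Thus $v\in H_g$ has load $h(v)+\theta(v)=g+b(v)$.

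In the core, first let each vertex hold the edges to its $p$ successors, where these edges exist. The vertices of $Z$ then fall short of load $p$ by $z(2z+1)\le p-2z$ in total. The $p-2z$ vertices preceding $Z$ are adjacent to all of $Z$ and hold these edges. Make up the shortfall by transferring at most one such edge from each of them. Now every core vertex has load $p-1$ or $p$, and every hub has load $p$.

**Lemma 4.1.** *The graph has pseudoarboricity $p$, degeneracy $2p-2z$, and at most $p|V|$ edges. Every vertex of $H_g$ has degree at least $g$.*

*Proof.* All loads in $x^0$ are at most $p$, and the core has $4p^2-z(2z+1)>4p(p-1)$ edges. This gives the pseudoarboricity and the edge count.

A vertex $v\in H_g$ has degree $g+b(v)+\theta(v)$, which lies between $g$ and $5p/4\le2p-2z$. The core has minimum degree $2p-2z$. Delete the gadgets first, then $Z$, and then the rest of the core in cyclic order. Each vertex has degree at most $2p-2z$ when it is deleted, since a core vertex outside $Z$ has by then lost its $2z+1$ nearest predecessors. □

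### 4.2 Dinitz's Algorithm on a Gadget

**Lemma 4.2.** *Let $g\in K$. A test for $g$ that starts from $x^0$ or from $x\equiv\frac12$ has at least $\beta u$ phases, and it leaves every vertex of $H_g$ with load $g$. This remains true if vertices of other gadgets are deleted.*

*Proof.* We first bring the two starts into a common form.

Suppose $x\equiv\frac12$. Every $v\in H_g$ is underloaded by $h(v)/2-b(v)>0$, so the first phase uses paths of length one. A hub has no underloaded neighbor in the core, and it stays overloaded even if it gives up its shares of all gadget edges. Hence the blocking flow sends $\min(h(v)/2,\ h(v)/2-b(v))$ from the hubs to $v$. It does not use the tube edges of $H_g$. Afterwards, all vertices of $H_g$ other than the $\sigma_i$ hold their hub edges entirely and have load $g+b(v)$. Each $\sigma_i$ has load $g$, and the hubs still hold a total of one unit of its edges.

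The only underloaded core vertices lie in $Z$, and their total deficit is at most $z(2z+1)<p-z$. Suppose one of them is still underloaded after the first phase. Each of its $2p-2z$ neighbors began with load $p\ge g+1$. Each has therefore saturated either its arc to this vertex or its source arc, and has sent at least $\frac12$ to $Z$. This exceeds the total deficit, a contradiction.

So from the start $x^0$, or after one phase from $x\equiv\frac12$, the following holds. No core vertex is underloaded, and every hub is overloaded. Flow can enter $H_g$ only at the $\sigma_i$, one unit at each. This unit comes directly from the source in the first case, and through a hub in the second. It can reach the sink from $H_g$ only at the $\tau_i$, again one unit at each.

A shortest augmenting path has no overloaded vertex after its first one. Thus each such path now lies in a single tube, except possibly for a hub at its beginning. In particular, no core edge changes again, and the hubs remain overloaded.

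We show by induction on $i$ that the units travel from $\sigma_i$ to $\tau_i$ along forward arcs, in the order $i=1,\dots,\beta u$ and in separate phases. Assume that the first $i-1$ units have been delivered in this way and that nothing else in $H_g$ has changed. An augmenting path in $H_g$ runs from some $\sigma_{i'}$ to some $\tau_{i''}$ with $i',i''\ge i$. It has at least $2i$ tube arcs, with equality only for forward paths from $\sigma_i$ to $\tau_i$.

We claim that such a path of unsaturated arcs exists as long as less than one unit has been sent along these paths. Each arc from $A_l$ to $A_{l+1}$ initially has capacity at least $\frac12$. Less than $u$ units have passed through the tube, so for each $l$ fewer than $2u\le w^2/4$ of these arcs are saturated.

The earlier units used no arc from $\sigma_i$ to $A_{-i+1}$, so at most one of these arcs is saturated. Hence at least $w/2$ vertices of $A_{-i+1}$ are reachable from $\sigma_i$. If at least $w/2$ vertices of $A_l$ are reachable by forward arcs, then each unreachable vertex of $A_{l+1}$ is the head of at least $w/2$ saturated arcs. So fewer than $w/2$ vertices of $A_{l+1}$ are unreachable. We thus reach at least $w/2\ge2$ vertices of $A_{i-1}$. At most one arc from $A_{i-1}$ to $\tau_i$ is saturated, and the claim follows.

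Phases of smaller length do not change $H_g$. By the claim, the test cannot stop or skip the length of the forward paths from $\sigma_i$ to $\tau_i$. The blocking flow of that phase delivers the whole $i$th unit and changes nothing else in $H_g$. This completes the induction. □

*Proof (Theorem 1.2).* Take any admissible $z$, for example $z=0$. Put
$$\nu=\frac n{2k},\qquad w=\min\big(\lfloor p/8\rfloor,\lfloor\nu^{1/3}\rfloor\big),\qquad\beta=\Big\lfloor\sqrt{\nu/w^3}\Big\rfloor.$$
Since $k\le p/2$, we have $\nu\ge64$. So $w\ge4$ and $\beta\ge1$.

A gadget has at most $\beta(2\beta u+1)\cdot2w\le\beta^2w^3\le\nu$ vertices. The graph thus has at most $4p+n/2\le n$ vertices, and at most $pn$ edges by Lemma 4.1. As $u\ge w^2/16$, we have $\beta u\ge\sqrt{\nu w}/32$. By Lemma 4.2, the number of phases is at least
$$k\beta u\in\Omega\big(k\min(\sqrt{\nu p},\ \nu^{2/3})\big)=\Omega\big(\min(\sqrt{km},\ k^{1/3}n^{2/3})\big).\qquad\square$$

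The case $K=\{p-1\}$ shows that, for the parameters of Theorem 1.2, claim 4 of Theorem 1.3 is optimal among searches that complete the test for $P-1$.

### 4.3 The Binary Search

*Proof (Theorem 1.3, claim 2).* Let $z$ be the first term of the sequence $D/2,\lfloor D/4\rfloor,\lfloor D/8\rfloor,\dots$ that is at most $\sqrt D/4$. Put $p=D/2+z$. Then $z\ge1$, $z>\sqrt D/8-1$ and $2z^2+3z\le p$.

Consider any graph with degeneracy $D$ and pseudoarboricity $p$. The tests of the binary search succeed until its interval is $[D/2,p]$, and all later tests fail. There are $k=\lfloor\log_2(z+1)\rfloor\in\Omega(\log D)$ failed tests. Their guesses increase, and they form a set $K\subseteq[D/2,p-1]$ that depends only on $D$.

Apply the construction in the proof of Theorem 1.2 with these $p$, $z$ and $K$, and with $n=\lfloor m/p\rfloor\ge64p$. By Lemma 4.1, the graph has pseudoarboricity $p$ and degeneracy $2p-2z=D$. So the search does test all of $K$, and the bound follows. We now check the three modifications.

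*Preprocessing.* The minimum degree is at least $D/2$, so nothing is deleted.

*Vertex removal.* Let $g<g'$ be in $K$, and let $U$ consist of the core and $H_{g'}$. By Lemma 4.2 applied to $x^0$, the graph $G[U]$ has an orientation with all loads at least $g'>g$. If $U\not\subseteq S$, then
$$e(S\cup U)-e(S)\ge\sum_{v\in U\setminus S}\ell(v)>g\,|U\setminus S|.$$
By (2.2), the source side of every minimum cut for $g$ contains $U$. So the core and all gadgets that are still to be tested survive.

*Reusing orientations.* Start from $x^0$. The successful tests find no overloaded vertex and change nothing. During the test for $g\in K$, the core does not change, as shown in the proof of Lemma 4.2. A gadget $H_{g'}$ with $g'>g$ has no underloaded vertex, so it does not change either. A gadget with $g'<g$ has no overloaded vertex, and no arc of positive capacity enters it. Hence each test finds the core and its own gadget as in $x^0$, and the proof of Lemma 4.2 applies. □

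## 5 Conclusion and Outlook

A test can need many phases only if the density decomposition has many vertices near its guess. Different guesses have to share the rings, so the total number of phases grows at most with the square root of the number of guesses. For the binary search this reduces the factor $\log D$ to $\sqrt{\log D}$ or $\log^{1/3}D$, depending on the density. Our hard instances show that these factors do occur. Descending search on sufficiently sparse graphs, and truncation in general, avoid them.

Some questions remain. We do not know whether the term $\sqrt{k|V|}\log|V|$ in Theorem 1.1 is needed when $k$ is close to $|V|$. Our lower bounds do not cover re-orientation networks that start from the greedy orientation. Finally, Proposition 3.1 uses integral guesses, so it does not apply to the fractional guesses needed to compute $d^*$ itself.

## A Bounds for Augmenting Paths

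*Proof (Lemma 2.2).* We may assume $q\ge3$. We show that $y_i\ge t(i-2)^2/4$ for $2\le i\le q$.

This is clear for $i=2$. Since $y_2-y_1<y_2$, the hypothesis at $i=2$ gives $y_3-y_2>t$, which settles $i=3$. For $3\le i<q$, the inequality of arithmetic and geometric means gives $y_{i+1}-y_{i-1}\ge2\sqrt{t\,y_i}$. By induction,
$$y_{i+1}\ge\frac{t(i-3)^2}4+t(i-2)=\frac{t(i-1)^2}4.$$
Thus $t(q-2)^2/4\le y_q\le M$. □
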